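\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Side Effects of Depth on Low-dimensional Data: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When training data lie in a linear subspace of $\mathbb R^d$, the loss does not see the slope of a linear model normal to that subspace. In a deep linear network this slope changes during training nonetheless. The main theorem of He, Tsai, and Ward bounds its decrease from one region of initial values and its increase from another. This paper deduces that theorem, with the same hypotheses and constants, from two scalar linear differential equations and one use of the inequality of arithmetic and geometric means. The argument also shows that their assumption on the trajectory can be dropped from the two quantitative bounds. We add short treatments of their estimates for noisy data and for ReLU networks; the latter require a correction.
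\end{abstract}

\section{Introduction}
Data in a high dimensional space often concentrate near a set of much lower dimension, while a trained network accepts any point of the space as input. How much does the network vary as the input leaves that set? He, Tsai, and Ward~\cite{HTW} studied this question for data in a linear subspace. The result they designate as a main theorem, and the first theorem in their list of contributions, is \cite[Theorem~2.4]{HTW}. It says that the depth of a linear neural network (LNN) can either reduce the normal derivative (a regularization effect) or enlarge it (a side effect), and it quantifies both.

Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of this theorem at full strength (Theorem~\ref{thm:main}). Both of its bounds turn out to be the inequality
\begin{equation}\label{eq:amgm}
L\lambda^{L-1}\le 1+(L-1)\lambda^L,\qquad \lambda>0,
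\end{equation}
which is the AM--GM inequality for the $L$ numbers $1,\lambda^L,\dots,\lambda^L$.
\item As by-products, the two bounds hold at all times from every initial value with a nonzero normal component, and the size of the limiting normal derivative is monotone in the depth (Corollary~\ref{cor:global}).
\item We also treat the other two estimates on normal variation in~\cite{HTW}, for noisy data (Theorem~\ref{thm:noise}) and for ReLU networks (Theorem~\ref{thm:relu}). The second needs an additional factor, which we show to be sharp.
\end{enumerate}

The rest of this section fixes the setting and gives a motivating example. Section~\ref{sec:depth} contains the entire proof of the main theorem. Sections~\ref{sec:noise} and~\ref{sec:relu} are independent supplements, and Section~\ref{sec:summary} is a summary. Statements and numbering from~\cite{HTW} refer to the arXiv text.

\subsection{The basic setting}
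Let $d=d_x+d_y$. The data are the points $\bm x_i=(x_i,\sigma y_i)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ with labels $g_i=g(x_i)$, $i=1,\dots,N$, where $\sigma\ge0$ is the noise level. An LNN of depth $L\ge2$ is a function $W^L\cdots W^1\bm x=\bm w^T\bm x$, and its loss is
\[
J^e(\bm w)=\frac1{2N}\sum_{i=1}^N(\bm w^T\bm x_i-g_i)^2,\qquad \bm w=(w_x,w_y).
\]
Thus $w_y$ is the derivative of the network normal to the subspace $\mathbb R^{d_x}\times\{0\}$. The main theorem concerns solutions of
\begin{equation}\label{eq:flow}
\frac{d\bm w}{dt}=-\|\bm w\|^{-2/L}\Big(\|\bm w\|^2\,\nabla J^e(\bm w)+(L-1)\,q(\bm w)\,\bm w\Big),
\qquad q(\bm w):=\bm w^T\nabla J^e(\bm w),
\end{equation}
where the right-hand side is read as zero at the origin. Arora, Cohen, and Hazan~\cite{ACH} derived this system from the gradient flow of balanced layers, meaning $(W^{\ell+1})^TW^{\ell+1}=W^\ell(W^\ell)^T$. As in~\cite{HTW}, it is our starting point.

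\subsection{Warm up: networks of width one}
Suppose that $W^1=(W^1_x,W^1_y)$ is a row vector and $W^2,\dots,W^L$ are scalars. Balance then means that all layers have the same squared norm $s$, so
\[
\|\bm w\|^2=s^L,\qquad \|w_y\|^2=s^{L-1}\|W^1_y\|^2 .
\]
If $\sigma=0$, the block $W^1_y$ does not enter the loss and never moves. When training multiplies $s$ by $\lambda$, it therefore multiplies $\|\bm w\|^2$ by $\lambda^L$ and $\|w_y\|^2$ by $\lambda^{L-1}$. These are the two powers in~\eqref{eq:amgm}. The proof below reads the same scaling directly from~\eqref{eq:flow}.

\section{Linear neural networks}

\paragraph{Prior works related to the scaling law.}
The scaling just described says that $\|w_y\|/\|\bm w\|^{1-1/L}$ is conserved, and we do not claim this fact as new. For $L=2$ it is implicit in the time-warped mirror flow of Azulay et al.~\cite{Azulay} and is stated explicitly by Vega et al.~\cite[Corollary~3.8]{Vega}, who also compute the limit of the flow. Kunin et al.~\cite{Kunin} extend the analysis of~\cite{Azulay} to deep networks. The equation for $\|\bm w\|^2$ used below is the scalar-output case of the singular value dynamics in~\cite{ACHL}. Our contribution is to reduce the theorem of~\cite{HTW} to this scaling and~\eqref{eq:amgm}. None of the cited results is used in the proof.

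\subsection{The two effects of depth when $\sigma=0$}\label{sec:depth}
Let $\sigma=0$ and assume, as in~\cite{HTW}, that $A=\frac1N\sum_i x_ix_i^T$ is positive definite. With $w_x^*=A^{-1}\frac1N\sum_i g_ix_i$ we have
\[
\nabla J^e(\bm w)=\big(A(w_x-w_x^*),\,0\big),\qquad q(\bm w)=w_x^TA(w_x-w_x^*).
\]
The theorem involves the three sets
\[
E=\{q=0\},\qquad E^-=\{q<0\},\qquad U^+=\{\bm w:(w_x^*)^TA(w_x-w_x^*)>0\}.
\]
Since $\nabla q(w_x^*,0)=(Aw_x^*,0)$, the last set is the open half space beyond the tangent plane of the cylinder $E$ at $(w_x^*,0)$, which is its definition in~\cite{HTW}. On $U^+$,
\begin{equation}\label{eq:Uplus}
q(\bm w)=(w_x-w_x^*)^TA(w_x-w_x^*)+(w_x^*)^TA(w_x-w_x^*)>0 .
\end{equation}
Along a solution we abbreviate
\[
u_t=\|w_x(t)\|^2,\qquad v_t=\|w_y(t)\|^2,\qquad r_t=u_t+v_t=\|\bm w(t)\|^2 .
\]

\begin{assumption}\label{as}
The solution $\bm w(t)$ of~\eqref{eq:flow} does not meet $E$ for $0\le t\le T$.
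\end{assumption}

\begin{theorem}[{\cite[Theorem 2.4]{HTW}}]\label{thm:main}
Let $w_y(0)\ne0$ and let Assumption~\ref{as} hold.
\begin{enumerate}
\item If $\bm w(0)\in U^+$, then
\begin{equation}\label{eq:reg}
v_T-v_0\le\frac{(L-1)v_0}{Lu_0+v_0}\,(u_T-u_0)\le0 .
\end{equation}
\item If $\bm w(0)\in E^-$, then
\begin{equation}\label{eq:side}
v_T-v_0\ge\frac{(L-1)v_T}{Lu_T+v_T}\,(u_T-u_0)\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The origin lies in $E$, so $a_t:=-2r_t^{-1/L}q(\bm w(t))$ is defined and continuous on $[0,T]$. Take the inner product of~\eqref{eq:flow} with $2\bm w$ and with $2(0,w_y)$. The second vector is orthogonal to $\nabla J^e$, and we get $\dot r=Lar$ and $\dot v=(L-1)av$. Hence
\begin{equation}\label{eq:scale}
r_T=\lambda^Lr_0,\qquad v_T=\lambda^{L-1}v_0>0,\qquad\text{where }\lambda=\exp\int_0^Ta_t\,dt .
\end{equation}
Inequality~\eqref{eq:amgm} says that $L(\lambda^{L-1}-1)\le(L-1)(\lambda^L-1)$. Multiplied by $r_0v_0$, it becomes
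\[
Lr_0\,(v_T-v_0)\le(L-1)v_0\,(r_T-r_0).
\]
Subtracting $(L-1)v_0(v_T-v_0)$ from both sides gives
\[
(Lu_0+v_0)(v_T-v_0)\le(L-1)v_0\,(u_T-u_0),
\]
the first inequality in~\eqref{eq:reg}. The two scaling relations are unchanged when the indices $0$ and $T$ are exchanged and $\lambda$ is replaced by $1/\lambda$. This gives the first inequality in~\eqref{eq:side}.

Finally, by~\eqref{eq:scale},
\begin{equation}\label{eq:sign}
u_T-u_0=(\lambda^L-1)u_0+\lambda^{L-1}(\lambda-1)v_0
\end{equation}
has the sign of $\lambda-1$. By Assumption~\ref{as}, $q$ keeps its initial sign on $[0,T]$. Thus $\lambda\le1$ in the first case, by~\eqref{eq:Uplus}, and $\lambda\ge1$ in the second.
\end{proof}

\paragraph{Related work.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original one \cite[Lemma~2.1, Appendices~A.6 and~A.7]{HTW}. It first shows that $u$ and the quotient $u/v$ are monotone in time. It then writes $v_T-v_0=\int_0^T(\dot v/\dot u)\,\dot u\,dt$, expresses $\dot v/\dot u$ through $u/v$, and estimates the integral using both monotonicities. This requires $\dot u$ and $v$ to be nonzero throughout. The proof above has no monotonicity lemma, differentiates no quotient, and compares only the two endpoints. The nonvanishing of $v$ is part of~\eqref{eq:scale}.

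In particular, our derivation of the two quantitative bounds used only that $J^e$ does not depend on $w_y$ and that the solution avoids the origin. The latter is automatic, as the next statement records. Its proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:global}
Let $\bm w(0)$ be any point with $w_y(0)\neq0$. The solution of~\eqref{eq:flow} exists and avoids the origin for all $t\ge0$, and for every $T\ge0$,
\[
\frac{(L-1)v_T}{Lu_T+v_T}\,(u_T-u_0)\le v_T-v_0\le\frac{(L-1)v_0}{Lu_0+v_0}\,(u_T-u_0).
\]
As $t\to\infty$, $w_x(t)$ tends to $w_x^*$ and $v_t$ tends to a limit $V_L$. For a fixed initial value, $V_{L+1}-V_L$ has the sign of $\|w_x^*\|-\|w_x(0)\|$.
\end{corollary}

The last assertion accounts for the dependence on depth seen in the phase portraits of~\cite{HTW}, where monotonicity was obtained for an upper bound.

\subsection{The effect of noise when $\sigma>0$}\label{sec:noise}
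We next prove \cite[Theorem~2.1]{HTW} with explicit constants. We state the condition $\mathbb E\,g(X)^2<\infty$, which is used implicitly there. The proof eliminates $w_x$ by the classical projection of Frisch and Waugh~\cite{FW}, after which no estimate on the sample covariance of $X$ is needed.

\begin{theorem}\label{thm:noise}
Let $\sigma>0$ and let $(x_i,y_i)$ be independent copies of $(X,Y)$, where $Y\sim N(0,I_{d_y})$ is independent of $X$ and $G:=\mathbb E\,g(X)^2<\infty$. Let $N\ge2d_x$ and $\delta>0$. With probability at least $1-\delta-8d_y(d_y+1)/N$, every stationary point $(w_x^*,w_y^*)$ of~\eqref{eq:flow} satisfies
\[
\|w_y^*\|\le\frac{4\sqrt{d_yG/\delta}}{\sigma\sqrt N}.
\]
\end{theorem}

\begin{proof}
The origin satisfies the bound. At any other stationary point $\nabla J^e=0$, because $\|\bm w\|^2I+(L-1)\bm w\bm w^T$ is invertible. Let $\mathbf X,\mathbf Y,\mathbf g$ have rows $x_i^T,y_i^T,g_i$. Let $P$ be the orthogonal projection onto $\ker\mathbf X^T$; its rank is $m\ge N-d_x\ge N/2$. The residual $e=\mathbf g-\mathbf Xw_x^*-\sigma\mathbf Yw_y^*$ satisfies $Pe=e$ and $\mathbf Y^Te=0$. Hence $\mathbf Y^TPe=0$, that is,
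\[
\sigma\,\mathbf Y^TP\mathbf Y\,w_y^*=\mathbf Y^TP\mathbf g .
\]
Given $\mathbf X$, the vector $\mathbf Y^TP\mathbf g$ has law $N(0,\|P\mathbf g\|^2I)$, and $\mathbf Y^TP\mathbf Y$ is distributed as a sum of $m$ independent copies of $YY^T$. Therefore
\[
\mathbb E\|\mathbf Y^TP\mathbf g\|^2\le d_yNG,\qquad
\mathbb E\big[\|\mathbf Y^TP\mathbf Y-mI\|_F^2\,\big|\,\mathbf X\big]=m\,d_y(d_y+1).
\]
By Markov's inequality, with the stated probability we have both $\|\mathbf Y^TP\mathbf g\|^2\le d_yNG/\delta$ and $\|\mathbf Y^TP\mathbf Y-mI\|_F\le m/2$. All eigenvalues of $\mathbf Y^TP\mathbf Y$ are then at least $N/4$, and the bound follows.
\end{proof}

\section{ReLU activated networks}\label{sec:relu}
Let $\alpha(s)=\max\{s,0\}$ and consider the network $f=f^L$ given by
\[
f^1(x,y)=W^1_xx+W^1_yy+b^1,\qquad f^\ell=W^\ell\alpha(f^{\ell-1})+b^\ell,\quad \ell=2,\dots,L,
\]
where $f^\ell\in\mathbb R^{n_\ell}$ and $n_L=1$. Write $W^1_{j,x}$ and $W^1_{j,y}$ for the rows of $W^1_x$ and $W^1_y$, and assume $W^1_{j,x}\ne0$ so that the quotients below are defined. Let $\Omega=(-1,1)^{d_x}$, and let $C_{d_x}$ be the largest $(d_x-1)$-dimensional measure of a hyperplane section of $\Omega$. For fixed $y$, put $h_{ij}(x)=W^2_{ij}\,\alpha(W^1_{j,x}x+b^1_j)$ and
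\[
B_{ij}=\frac{|W^1_{j,y}y|^2\,\|\nabla h_{ij}\|^2_{L^2(\Omega)}}{\|W^1_{j,x}\|^2}
+C_{d_x}\frac{|W^2_{ij}|^2\,|W^1_{j,y}y|^3}{3\|W^1_{j,x}\|}.
\]

\begin{theorem}\label{thm:relu}
For any such network, trained or not,
\[
\|f(\cdot,y)-f(\cdot,0)\|^2_{L^2(\Omega)}\le n_1\Big(\prod_{\ell=3}^L\|W^\ell\|^2\Big)\sum_{i=1}^{n_2}\sum_{j=1}^{n_1}B_{ij}.
\]
\end{theorem}

\begin{proof}
We follow the neuron-by-neuron plan of~\cite{HTW}. Fix $j$, and put $s=W^1_{j,x}x+b^1_j$, $c=W^1_{j,y}y$, and $e_j=\alpha(s+c)-\alpha(s)$. Then $|e_j|\le|c|$ where $s>0$, and $|e_j|\le\alpha(s+|c|)$ where $s\le0$. Integrating over the level sets of $s$ gives
\[
\int_\Omega e_j^2\,dx\le c^2\,\big|\Omega\cap\{s>0\}\big|+\frac{C_{d_x}}{\|W^1_{j,x}\|}\int_{-|c|}^0(s+|c|)^2\,ds .
\]
The right-hand side times $|W^2_{ij}|^2$ equals $B_{ij}$. The $i$-th component of $f^2(x,y)-f^2(x,0)$ is $\sum_jW^2_{ij}e_j$, whose square is at most $n_1\sum_j|W^2_{ij}|^2e_j^2$ by Cauchy--Schwarz. Each later layer is Lipschitz with constant $\|W^\ell\|$, which finishes the proof.
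\end{proof}

\paragraph{An example.}
Theorems~3.1 and~3.2 of~\cite{HTW} state this bound for trained networks without the factor $n_1$. That factor cannot be lowered. Take $d_x=d_y=1$, $f(x,y)=\sum_{j=1}^{n_1}\alpha(x+y+2)$, and $g(x)=n_1(x+2)$. On noiseless data in $\Omega$ all residuals vanish, so full or stochastic gradient descent started at this network stays there. For $y>0$,
\[
\|f(\cdot,y)-f(\cdot,0)\|^2_{L^2(\Omega)}=2n_1^2y^2,\qquad \sum_jB_{1j}=n_1\Big(2y^2+\frac{C_1y^3}{3}\Big),
\]
and the ratio tends to $n_1$ as $y\to0$. Appending layers of width one, with weight $1$ and bias $0$, gives the same example at every depth.

\section{Summary}\label{sec:summary}
When a balanced LNN is trained on data in a subspace, $\|\bm w\|^2$ and $\|w_y\|^2$ are multiplied by the $L$-th and $(L-1)$-th powers of one number $\lambda$. The regularization bound of He, Tsai, and Ward is the AM--GM inequality at $\lambda$, and their side effect bound is the same inequality at $1/\lambda$. Their assumption on the trajectory serves to decide on which side of $1$ the number $\lambda$ lies. We also gave short proofs of their estimate for noisy data and of a corrected form of their ReLU estimates. We have not revisited their results on the speed of training.

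\appendix
\section{Proof of Corollary~\ref{cor:global}}\label{app}
\begin{proof}
Consider the maximal solution in $\mathbb R^d\setminus\{0\}$, where the vector field is smooth. Relations~\eqref{eq:scale} and~\eqref{eq:sign} hold at each time $t$ of its interval of existence, with $\lambda_t=\exp\int_0^ta_s\,ds$. From $v_t\le r_t$ we get $\lambda_t\ge v_0/r_0$, so $r_t\ge\rho:=r_0(v_0/r_0)^L>0$. If $\mu>0$ is the least eigenvalue of $A$, then
\[
\frac{d}{dt}J^e=-r^{-1/L}\big(r\|\nabla J^e\|^2+(L-1)q^2\big)\le-2\mu\rho^{1-1/L}\,(J^e-\min J^e).
\]
Thus $u_t$ is bounded. So is $\lambda_t$, since~\eqref{eq:sign} gives $(\lambda_t-1)v_0\le u_t$ whenever $\lambda_t\ge1$. The solution therefore stays in a compact subset of $\mathbb R^d\setminus\{0\}$ and exists for all $t\geq 0$. The last display now gives $w_x(t)\to w_x^*$, and the two bounds follow from~\eqref{eq:scale} as in the proof of Theorem~\ref{thm:main}.

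For the dependence on depth, put $u_*=\|w_x^*\|^2$ and
\[
\varphi_L(u,v)=\log\frac{v}{v_0}-\Big(1-\frac1L\Big)\log\frac{u+v}{r_0},\qquad u\ge0,\ v>0 .
\]
This function is strictly increasing in $v$, and $\varphi_L(u_t,v_t)=0$ by~\eqref{eq:scale}. Since $v_t$ stays in a compact subset of $(0,\infty)$, it converges to the unique zero $V_L$ of $\varphi_L(u_*,\cdot)$. Then $\lambda_t$ tends to some $\lambda_\infty>0$, and by~\eqref{eq:sign} the sign of $\log\lambda_\infty$ is that of $u_*-u_0$. Finally,
\[
\varphi_{L+1}(u_*,V_L)=\Big(L-1-\frac{L^2}{L+1}\Big)\log\lambda_\infty=-\frac{\log\lambda_\infty}{L+1},
\]
whereas $\varphi_{L+1}(u_*,V_{L+1})=0$. Hence $V_{L+1}-V_L$ has the sign of $u_*-u_0$.
\end{proof}

\end{document}
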